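\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{\LARGE\bf The Limits of Input Filtering against Stealthy Actuator Attacks:\\ Periodic versus Time-Invariant Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A filter placed before the actuators can limit the damage that a peak-bounded attacker causes before the plant leaves its normal operation set. We determine how much it can do, up to factors polynomial in the plant order $n$, for stable linear plants that start at rest and have centered ellipsoidal constraints. Let the filter have $L_2$ distortion $\gamma\le1/4$. The benchmark is a stealthy attacker on the unfiltered plant whose energy is limited to $1/(\gamma^2W)$, where $W$ is a bandwidth of the monitored output. No causal filter, linear or not, that alters the command by at most a fixed amplitude beats this benchmark by more than a polynomial factor. A linear periodic filter, with a polynomially larger amplitude, attains it within a polynomial factor. Linear time-invariant filters can miss it by an unbounded factor already for $n=2$. They improve on having no filter by a factor of at most $6n/(1-\gamma)$, and approximating the best of them within $n^{1-\delta}$ is NP-hard for every $\delta>0$.
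\end{abstract}

\section{Introduction}

When commands travel over a network, whoever controls the network also controls the actuators. A careful adversary keeps the monitored variables within their usual range while driving other variables, such as a temperature or a mechanical load, to destructive values. Set-theoretic defenses seek to make such states unreachable.

This has been done by tightening actuator limits \cite{Kafash}, by redesigning controllers and monitors \cite{Murguia}, and by adding a secondary loop \cite{Lin}. Escudero, Murguia, Massioni and Zama\"i \cite{Esc} proposed a trusted linear time-invariant (LTI) filter at the plant input, kept close to the identity in the $H_\infty$ norm; see also \cite{Esc2}. Their linear matrix inequalities (LMIs) are sufficient conditions, and leave open how much protection a given distortion can buy. Other work bounds the impact of attacks in energy or peak norms \cite{OOG,Anand,Staf}. Modifying the system is a known way to expose covert and zero-dynamics attacks \cite{Reveal}, in particular by input modulation \cite{Hoehn} and multirate sampling \cite{Dual}. To our knowledge, no earlier result identifies the best protection against stealthy attacks under a distortion limit, or the complexity of finding the best filter.

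In this manuscript, we address both questions for centered ellipsoidal sets and a plant that starts at rest. Theorem~\ref{th:main} shows that a filter of distortion $\gamma\le1/4$ can, in effect, give the attacker a finite energy budget proportional to $1/\gamma^2$. It also shows that no causal filter making changes of bounded amplitude does much better. The two bounds differ by a factor that depends only on the plant order and that amplitude. The filter we construct is linear and periodic. It accumulates the slow components of the plant input and releases them as short pulses. These pulses carry little energy, but for a dangerous input they are too tall for a peak-bounded attacker to hide.

LTI filters cannot concentrate the energy of a slow signal in this way. They shrink the damage by a factor of at most $6n/(1-\gamma)$ (Theorem~\ref{th:lti}), and approximating the best one within $n^{1-\delta}$ is NP-hard (Theorem~\ref{th:hard}). Thus, unless $\mathrm{P}=\mathrm{NP}$, no efficient LTI synthesis has a better worst-case approximation exponent than installing no filter. By contrast, time variation brings no advantage in classical peak-to-peak disturbance rejection \cite{Shamma}. Hardness results for other linear design problems go back to \cite{Blondel}.

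Section~\ref{sec:pf} states the problem and Section~\ref{sec:tools} collects four lemmas. Section~\ref{sec:sol} proves the theorems, and Section~\ref{sec:ex} applies them to a plant with slow wear.

\noindent\emph{\textbf{Notation:}} The Euclidean norm is $|\cdot|$ and the spectral norm is $\|\cdot\|$. For signals, $\|\cdot\|_2$ is the $L_2$ norm on the interval under study. For transfer matrices, $\|\cdot\|_\infty$ and $\|\cdot\|_2$ are the $H_\infty$ and $H_2$ norms, and $Gw$ is the response of $G$ to $w$ from rest. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$.

\section{Problem Formulation}\label{sec:pf}

We use the model of \cite{Esc}, with all sets centered at the origin and all channels filtered.

\subsection{System Dynamics}
The plant is
\begin{equation}\label{eq:plant}
\dot x=Ax+Bv,\quad y=C_yx,\quad z=C_zx,\quad x(0)=0,
\end{equation}
where $A\in\mathbb R^{n\times n}$ is Hurwitz, $v(t)\in\mathbb R^m$, and $v,y,z$ have dimension at most $n$. The normal operation set is $X_n=\{x:|C_yx|\le1\}$ and the safe set is $X_s=\{x:|C_zx|\le1\}$. Either ellipsoid may be degenerate. We denote by $Y$ and $Z$ the transfer matrices from $v$ to $y$ and to $z$.

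\subsection{Adversarial Capabilities}
The plant input is $v=F(u)$, where $F$ is the filter and $u$ is the received command. Inputs are normalized so that the command ellipsoid is the unit ball. The adversary knows the plant and the filter, and chooses any measurable $u$ with $|u(t)|\le1$.

\begin{definition}[Damage Radius]
A command is \emph{stealthy on $[0,T]$} if $|y(t)|\le1$ on $[0,T]$. The damage radius $\rho(F)$ is the supremum of $|z(T)|$ over all $T$ and all commands that are stealthy on $[0,T]$.
\end{definition}

Thus $\rho(F)\le1$ means that no attack can leave $X_s$ without first leaving $X_n$. The invariance conditions of \cite{Esc} are designed to certify this property.

\begin{definition}[Energy-Limited Radius]
For $E\in(0,\infty]$, $R(E)$ is the supremum of $|z(T)|$ over all $T$ and all inputs of \eqref{eq:plant} with $|v|\le1$, $|y|\le1$ and $\|v\|_2^2\le E$ on $[0,T]$.
\end{definition}

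This quantity involves no filter, and $R(\infty)=\rho(I)$.

\subsection{Safety-Preserving Filters}
A filter is any causal map $u\mapsto v$. This includes filters that measure the plant state, which is determined by past inputs. Write $d=v-u$. The filter has \emph{distortion} at most $\gamma$ if $\|d\|_2\le\gamma\|u\|_2$ on $[0,T]$ for every command and every $T$. It has \emph{swing} at most $V$ if $|d|\le V$ almost everywhere on $[0,T]$ whenever $u$ is stealthy on $[0,T]$. For instance, every filter whose output stays in the command ellipsoid has swing at most $2$.

An LTI filter is a stable proper real rational matrix $F$ of any order. Its distortion is $\|F-I\|_\infty$, as in \cite{Esc}.

\begin{problem}
Find the least damage radius achievable with distortion $\gamma$, and a filter that approaches it. Determine what is lost by requiring the filter to be LTI, and whether a near-optimal LTI filter can be found efficiently.
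\end{problem}

\section{Preliminary Tools}\label{sec:tools}

\subsection{Peak Gains and Duality}
The $L_1$ norm of an impulse response is at most twice the sum of the Hankel singular values, and each of these is at most the $H_\infty$ norm \cite{BD,GCP}. Applying this to one row gives the following.

\begin{lemma}[\cite{BD,GCP}]\label{lem:bd}
Let $G$ be a stable proper rational matrix, possibly complex, whose entries share a denominator of degree at most $n$. Let $g$ be the impulse response of its strictly proper part. Then $\int_0^\infty|e^*g(t)|\,dt\le2n\|G\|_\infty$ for every unit vector $e$. Hence
\[
\sup|Gw|\le(2n+1)\|G\|_\infty\sup|w|,
\]
with $2n$ in place of $2n+1$ if $G$ is strictly proper.
\end{lemma}

Below, $\alpha$ and $\beta$ are Laplace transforms of real row-valued measures on $[0,\infty)$, with total variations $\|\alpha\|_1$ and $\|\beta\|_1$.

\begin{lemma}[Duality]\label{lem:dual}
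Let $e$ be a real unit vector.

(i) For every LTI filter $F$ there are $\alpha,\beta$ such that $\|\alpha\|_1+\|\beta\|_1\le\rho(F)$ and $\alpha=(e^\top Z-\beta Y)F$ on $\re s>0$.

(ii) For $E<\infty$ there are $\alpha,\beta$ such that
\[
\|\alpha\|_1+\|\beta\|_1+\sqrt E\,\|e^\top Z-\alpha-\beta Y\|_2\le R(E).
\]
\end{lemma}

\begin{proof}
For (i), take continuous commands on $(-\infty,0]$ with compact support. Linearity and time invariance give $|e^\top z(0)|\le\rho(F)\max(\sup|u|,\sup|y|)$. By the Hahn--Banach and Riesz theorems, $e^\top z(0)$ is the sum of the integrals of $u$ and $y$ against two measures whose total variations sum to at most $\rho(F)$. By continuity, this identity extends to the real and imaginary parts of $e^{st}u_0$ for $\re s>0$. This proves (i).

For (ii), apply the same argument to $(v,y,v)\in C_0\times C_0\times L_2$ with the norm $\max(\sup|v|,\sup|y|,\|v\|_2/\sqrt E)$.
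\end{proof}

\subsection{Reduction to an Observer}
The multipliers in Lemma~\ref{lem:dual} need not be rational. We reduce them to order $n$ by the projection argument of mixed $H_2/H_\infty$ control \cite{KR}.

\begin{lemma}\label{lem:obs}
Let $C$ have $n$ columns, and let $M=\left[\begin{smallmatrix}I\\Y\end{smallmatrix}\right]$. Suppose that a real $Q\in H_\infty$ satisfies
\[
\|Q\|_\infty<r,\qquad \|C(sI-A)^{-1}B-QM\|_2<\eta .
\]
Then there are $P\succ0$ and $L=[L_1\;L_2]$ such that, with $A_L=A-L_2C_y$,
\begin{equation}\label{eq:obs}
\begin{gathered}
A_L^\top P+PA_L+C^\top C+\tfrac1{4r^2}PLL^\top P\prec0,\\
\tr\,(B-L_1)^\top P(B-L_1)<4\eta^2 .
\end{gathered}
\end{equation}
Consequently $A_L$ is Hurwitz, and every plant trajectory satisfies
\begin{equation}\label{eq:split}
Cx=Q_L\left[\begin{smallmatrix}v\\y\end{smallmatrix}\right]+H_Lv,\quad \|Q_L\|_\infty\le2r,\quad\|H_L\|_2\le2\eta,
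\end{equation}
where $[Q_L\;\;H_L]=C(sI-A_L)^{-1}[L\;\;B-L_1]$.
\end{lemma}

\begin{proof}
The hypotheses persist if $Q$ is multiplied by $k/(s+k)$ with $k$ large. Next replace the factor $Q$ by a Fej\'er mean in the variable $(1-s)/(1+s)$. These means obey the same bound and converge almost everywhere on the imaginary axis. By dominated convergence, we may therefore assume $Q=C_q(sI-A_q)^{-1}[B_1\;B_2]$ with $A_q$ Hurwitz. Put
\begin{gather*}
\mathcal A=\begin{bmatrix}A&0\\B_2C_y&A_q\end{bmatrix},\quad
\mathcal B_0=\begin{bmatrix}B\\B_1\end{bmatrix},\quad
\mathcal B_1=\begin{bmatrix}0&0\\B_1&B_2\end{bmatrix},
\end{gather*}
and let $\mathcal C$ be $[C\;\;{-C_q}]$ stacked on $\epsilon I$. For small $\epsilon>0$, the system $(\mathcal A,\mathcal B_1,\mathcal C)$ has $H_\infty$ norm below $r$, and $(\mathcal A,\mathcal B_0,\mathcal C)$ has $H_2$ norm below $\eta$. The bounded real lemma gives a solution of
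\[
\mathcal A^\top\mathcal P+\mathcal P\mathcal A+\mathcal C^\top\mathcal C+\tfrac1{4r^2}\mathcal P\mathcal B_1\mathcal B_1^\top\mathcal P=0
\]
such that $\xi^\top\mathcal P\xi=\sup_w(\|o\|_2^2-4r^2\|w\|_2^2)$. Here $o$ is the output of the first system with initial state $\xi$ and input $w$. If $f$ is the $L_2$ norm of the free response, this supremum lies between $f^2$ and $\max_t\{(f+rt)^2-4r^2t^2\}=4f^2/3$. Hence $\mathcal P\succ0$ and $\tr\mathcal B_0^\top\mathcal P\mathcal B_0<4\eta^2$.

Let $[P\;\;P_{12}]$ be the first $n$ rows of $\mathcal P$. Set $\Pi=[I\;\;P^{-1}P_{12}]$ and $L=-\Pi\mathcal B_1$. The upper left block of the Riccati equation gives the first line of \eqref{eq:obs}. The second follows from $\Pi\mathcal B_0=B-L_1$ and $\Pi^\top P\Pi\preceq\mathcal P$. Finally, \eqref{eq:split} follows from \eqref{eq:obs} and $\dot x=A_Lx+L_1v+L_2y+(B-L_1)v$.
\end{proof}

\subsection{Shifting the Slow Poles}
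Let $-a_k+\ii\omega_k$ be the eigenvalues of $A$, with multiplicity. For $b>0$ define the real rational function
\[
\mu_b(s)=\prod_{k:\,a_k<b}\frac{s+a_k-\ii\omega_k}{s+b-\ii\omega_k}.
\]

\begin{lemma}\label{lem:shift}
We have $\|\mu_b\|_\infty\le1$ and $\|1-\mu_b\|_2^2\le nb$. Let $G$ be $Y\mu_b$ or $Z\mu_b$, with impulse response $g$, and let $\sigma=b/(4n)$. The entries of $G$ share a denominator of degree $n$. For $\re s\ge0$ and $|e|=1$,
\[
\|G'(s)\|\le\frac{2\|G\|_\infty}{\sigma},\qquad\int_0^\infty\!\! e^{\sigma t}|e^*g(t)|\,dt\le4n\|G\|_\infty .
\]
\end{lemma}

\begin{proof}
Each factor of $\mu_b$ has modulus at most one on the imaginary axis, so $|1-\mu_b|^2\le2\re(1-\mu_b)$ there. The integral of the right side against $d\omega/2\pi$ is the initial value of the impulse response of $1-\mu_b$. This value is $\sum_{a_k<b}(b-a_k)\le nb$.

The denominator of $G$ has roots $p_k=-\max(a_k,b)+\ii\omega_k$. The function $G(s)\prod_k(s-p_k)/(s+\bar p_k)$ is analytic in the left half-plane, so it is bounded there by $\|G\|_\infty$. For $\re s\ge-\sigma$ this gives
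\[
\|G(s)\|\le\Big(\frac{4n+1}{4n-1}\Big)^n\|G\|_\infty\le2\|G\|_\infty .
\]
Now use Cauchy's estimate, and apply Lemma~\ref{lem:bd} to $G(s-\sigma)$.
\end{proof}

\section{Solution to Problem 1}\label{sec:sol}

\subsection{The Limit and a Periodic Filter that Approaches It}
For $V\ge1$, put $\theta=1/(16nV)$. Define the monitor bandwidth and the energy budget by
\[
W=\operatorname{meas}\{\omega\in\mathbb R:\|Y(\ii\omega)\|>\theta\},\qquad E=\frac1{\gamma^2W}.
\]
The bandwidth is finite because $Y$ is strictly proper. If $W=0$, then $E=\infty$.

\begin{theorem}\label{th:main}
Consider any plant \eqref{eq:plant}, and let $0<\gamma\le1/4$ and $V\ge1$.

(a) Every causal filter with distortion at most $\gamma$ and swing at most $V$ satisfies
\[
\rho(F)\ge\frac{R(E)}{10^4\,n^3V}.
\]

(b) There is a finite-dimensional linear periodic filter, with state resets, that has distortion at most $\gamma$, swing $\lesssim n^2V$, and
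\[
\rho(F)\lesssim n^7V\,R(E).
\]
\end{theorem}

\noindent\emph{Proof of (a).} We use $W$ only as an upper bound on the measure that defines it. The case $W=0$ then follows by a limit, so assume $W>0$. Take $b=16nW$ and $\mu=\mu_b$, so that $\sigma=4W$. Every frequency is within $W/2$ of one where $\|Y\|\le\theta$. Lemma~\ref{lem:shift} gives $\|Y\mu\|_\infty\le\theta+\|Y\mu\|_\infty/4$, and hence
\begin{equation}\label{eq:Ysmall}
\|Y\mu\|_\infty\le2\theta .
\end{equation}

\emph{Step 1: hiding the action of the filter.} Let $u_0$ satisfy, on $[0,T]$,
\begin{equation}\label{eq:u0}
|u_0|\le\tfrac12,\qquad|Yu_0|\le\tfrac12,\qquad\|u_0\|_2\le\frac{\sqrt E}{16n}.
\end{equation}
The attacker sends $u=u_0-K_\epsilon d$, where $K_\epsilon=(1-\mu)e^{-\epsilon s}$. The delay $\epsilon>0$ lets us define $u$ successively on intervals of length $\epsilon$, for any causal filter.

On an initial interval where $u$ is defined and $|u|\le1$, we have $\|d\|_2\le\gamma\|u_0\|_2+2\gamma\|d\|_2$. Thus
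\begin{equation}\label{eq:dsmall}
\|d\|_2\le2\gamma\|u_0\|_2 .
\end{equation}
On the next interval, the Cauchy--Schwarz inequality gives $|K_\epsilon d|\le\sqrt{nb}\cdot2\gamma\|u_0\|_2\le1/2$. By induction, $|u|\le1$ and \eqref{eq:dsmall} hold on $[0,T]$.

The plant input is $v=u_0+(1-K_\epsilon)d$. The impulse response of $K_\epsilon$ tends to that of $1-\mu$ in $L_1$ as $\epsilon\to0$. While the attack is stealthy we have $|d|\le V$, so Lemma~\ref{lem:bd} and \eqref{eq:Ysmall} give
\[
|y|\le\tfrac12+4n\theta V+o(1)=\tfrac34+o(1).
\]
Since $y$ is continuous, the attack is stealthy on all of $[0,T]$ for small $\epsilon$. With $G=Z\mu$, we conclude that
\begin{equation}\label{eq:zbound}
|Zu_0+Gd|\le\rho(F)+o(1)\quad\text{uniformly on }[0,T].
\end{equation}

\emph{Step 2: the energy-limited attack.} Any input admissible for $R(E)$, divided by $16n$, satisfies \eqref{eq:u0}. Write $\Gamma=\|G\|_\infty$. Then \eqref{eq:zbound} and Lemma~\ref{lem:bd} give
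\begin{equation}\label{eq:first}
\frac{R(E)}{16n}\le\rho(F)+2n\Gamma V .
\end{equation}

\emph{Step 3: a short attack bounds $\Gamma$.} By Lemma~\ref{lem:shift}, there are $s_0$ with $\re s_0=W/10$ and a complex unit vector $\xi_0$ such that $|G(s_0)\xi_0|\ge0.95\Gamma$. Let $T=40/W$. On $(-\infty,T]$, the signal $e^{s_0(t-T)}\xi_0$ has norm $\sqrt{T/8}$. Its part before time $0$ has $e^{-4}<0.02$ times that norm. Its restriction to $[0,T]$ therefore has a response of norm at least $0.93\Gamma\sqrt{T/8}$.

The norms of the real and imaginary parts of this restriction sum to at most $\sqrt2\sqrt{T/8}$. So one of the two parts, $\xi$, satisfies
\[
\|G\xi\|_2-\tfrac12\Gamma\|\xi\|_2\ge0.11\,\Gamma\sqrt{T/8}\ge\Gamma\sqrt T/30 .
\]
The signal $u_0=\mu\xi/(10n)$ satisfies \eqref{eq:u0}, by Lemma~\ref{lem:bd}, \eqref{eq:Ysmall} and $\gamma\le1/4$. By \eqref{eq:dsmall}, $\|d\|_2\le\|\xi\|_2/(20n)$. Hence $\|Zu_0+Gd\|_2\ge\Gamma\sqrt T/(300n)$, and \eqref{eq:zbound} yields $\Gamma\le300n\rho(F)$. Substitution in \eqref{eq:first} proves (a). \hfill$\blacksquare$

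\medskip
\noindent\emph{Proof of (b).} If $W=0$ or $Z=0$, take $F=I$. Otherwise write $R=R(E)>0$.

\emph{Step 1: the modes to be watched.} Apply Lemma~\ref{lem:dual}(ii) to each coordinate of $z$, and stack the rows $[\alpha\;\beta]$ into $Q$. Lemma~\ref{lem:obs} applies with $C=C_z$, $r=2\sqrt nR$ and $\eta=r/\sqrt E$. It gives
\begin{equation}\label{eq:zsplit}
\begin{gathered}
z=Q_L\left[\begin{smallmatrix}v\\y\end{smallmatrix}\right]+H_Lv,\\
\|Q_L\|_\infty\le4\sqrt nR,\qquad\|H_L\|_2\le4R\sqrt{n/E}.
\end{gathered}
\end{equation}
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A_L$, and put $\nu_k=-\re\lambda_k>0$.

\emph{Step 2: a pulse that cannot be hidden.} Now take $b=W/(32n)$, $\mu=\mu_b$ and $G=Y\mu$. By Chebyshev's inequality, $|\mu(\ii\omega)|<1/2$ on a set of measure at most $8\pi nb<W$. Hence $\|G\|_\infty\ge\theta/2$.

Choose a real unit vector $e$ that maximizes $m_0=\int_0^\infty|e^\top g(t)|\,dt$. Then $m_0\ge\|G\|_\infty/\sqrt2\ge\theta/3$. Put $\tau=\log(32n)/\sigma\lesssim n^3/W$. Lemma~\ref{lem:shift} gives $\int_\tau^\infty|e^\top g|\le m_0/4$. Define a pulse $\phi$ on $[0,\tau]$ by
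\[
\phi(\tau-t)=g(t)^\top e\,/\,|g(t)^\top e|,
\]
with value zero where the denominator vanishes.

Suppose that $d$ is a train of disjoint translates of $\phi$, multiplied by real \emph{heights}, and that $u$ is stealthy on $[0,T]$. We claim that every pulse completed by time $T$ has height $h$ satisfying
\begin{equation}\label{eq:height}
|h|\le\bar h:=2+\frac{2(2n+1)}{m_0}\lesssim n^2V .
\end{equation}
Assume this for the earlier pulses, and evaluate $e^\top Gv=e^\top\mu y$ at the end of the current one. The right side has modulus at most $2n+1$, by Lemma~\ref{lem:bd}. On the left, $u$ contributes at most $m_0$, and the earlier pulses contribute at most $\bar hm_0/4$. Therefore
\[
\tfrac34m_0|h|\le2n+1+m_0+\tfrac14\bar hm_0=\tfrac34m_0\bar h ,
\]
which proves the claim.

\emph{Step 3: the filter.} Divide time into frames of length $T_0=2nm\tau\lesssim n^5/W$. Each frame has $2nm$ slots of length $\tau$, one for each $k$ and each real coordinate of $\mathbb C^m$.

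For each $k$, consider the lengths $\ell=2^jT_0$ with $j\ge1$ and $\nu_k\ell\le1$. For each interval $J=[t_J-\ell,t_J]$ with $t_J\in\{\ell,2\ell,\dots\}$, the filter computes from its own output the \emph{report}
\[
c_{k,J}=\Big(\frac{\nu_k}{\ell}\Big)^{1/4}\int_Je^{\lambda_k(t_J-t)}v(t)\,dt\in\mathbb C^m .
\]
It sends this report in the frame that starts at $t_J+\ell/2$. Each real coordinate, multiplied by $\kappa=\gamma/(4\sqrt{T_0})$, is the height of the pulse in its slot. The filter output is $v=u+d$, where $d$ is the sum of all pulses.

The start of that frame is an odd multiple of $\ell/2$, so it determines $J$ and no slot is used twice. The frame ends by time $t_J+\ell$. Each pulse depends only on earlier values of $v$, so the filter is well defined and causal. For each of the finitely many pairs $(k,\ell)$, it needs one periodically reset first-order system on $\mathbb C^m$ and one register. It is thus linear, periodic and finite-dimensional.

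The Cauchy--Schwarz inequality gives $|c_{k,J}|^2\le(\nu_k\ell)^{1/2}\int_J|v|^2$, and $\sum_\ell(\nu_k\ell)^{1/2}\le4$. On every horizon, then,
\[
\|d\|_2^2\le4n\kappa^2\tau\|v\|_2^2\le\tfrac14\gamma^2\|v\|_2^2 .
\]
Since $v=u+d$, it follows that $\|d\|_2\le\gamma\|u\|_2$.

\emph{Step 4: the swing.} Let $u$ be stealthy on $[0,T]$. Only a pulse in progress at time $T$ escapes \eqref{eq:height}. Suppose that it belongs to $c_{k,J}$. If $J$ has length $2T_0$, all pulses in $J$ are complete, so
\[
\kappa|c_{k,J}|\le\kappa\sqrt{2T_0}\,(1+\bar h)\le\bar h .
\]
Otherwise the reports of the two halves $J',J''$ of $J$ are already complete, and
\[
c_{k,J}=2^{-1/4}\big(e^{\lambda_k\ell/2}c_{k,J'}+c_{k,J''}\big).
\]
The height is then at most $2^{3/4}\sqrt2\,\bar h\le3\bar h$. Hence $|d|\le3\bar h$ and $|v|\le4\bar h$ on $[0,T]$.

\emph{Step 5: the damage.} By \eqref{eq:height}, every completed report satisfies
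\[
|c_{k,J}|\le\bar c:=\sqrt{2m}\,\bar h/\kappa\lesssim n^5V\sqrt E .
\]
Note that $\bar h\sqrt{T_0}\le\bar c$. Let $\zeta_k(t)=\int_0^te^{\lambda_k(t-t')}v(t')\,dt'$. We claim that
\begin{equation}\label{eq:zeta}
\sqrt{\nu_k}\,|\zeta_k(t)|\lesssim\bar c\qquad(t\le T).
\end{equation}
If $2\nu_kT_0>1$, this follows from $|\zeta_k|\le4\bar h/\nu_k$.

Otherwise, for each length $\ell$ put $t_\ell=\ell\max(\lfloor t/\ell\rfloor-1,0)$. The intervals of length $\ell$ in $[0,t_\ell]$ have been reported by time $t$. Each contributes at most $\bar c\,(\nu_k\ell)^{1/4}e^{-\nu_k(t-t_J)}$ to $\sqrt{\nu_k}|\zeta_k(t)|$. Split $[0,t]$ into three parts:
\begin{itemize}
\item Cover $[0,t_{\ell_*}]$ by intervals of the largest length $\ell_*$. Since $\nu_k\ell_*>1/2$, their contributions decay geometrically and sum to $\lesssim\bar c$.
\item For each $\ell<\ell_*$, cover $[t_{2\ell},t_\ell]$ by at most three intervals of length $\ell$. These contribute $\lesssim\bar c\sum_\ell(\nu_k\ell)^{1/4}\lesssim\bar c$.
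\item The remainder has length less than $4T_0$. It contributes at most $16\bar hT_0\sqrt{\nu_k}\lesssim\bar c$.
\end{itemize}
This proves \eqref{eq:zeta}.

Expand $H_L=\sum_kH_k\psi_k$ in the orthonormal Takenaka--Malmquist basis \cite{NG},
\[
\psi_k(s)=\frac{\sqrt{2\nu_k}}{s-\lambda_k}\prod_{l<k}\frac{s+\bar\lambda_l}{s-\lambda_l}.
\]
Then $\sum_k\|H_k\|\le\sqrt n\|H_L\|_2\le4nR/\sqrt E$. By \eqref{eq:zeta} and Lemma~\ref{lem:bd} applied to the all-pass product, $|\psi_kv|\lesssim n\bar c$. Thus $|H_Lv|\lesssim n^7VR$. By Lemma~\ref{lem:bd} again, the first term of $z$ in \eqref{eq:zsplit} is $\lesssim n^{3/2}R\bar h\lesssim n^4VR$. This proves (b). \hfill$\blacksquare$

\medskip
The modes $\lambda_k$ can be obtained from one convex program. With $N=[N_1\;N_2]=PL$ and $\varrho=2r$, the conditions \eqref{eq:obs} become LMIs in $(P,N,S,\varrho^2)$.

\smallskip
\noindent\textbf{OP: \quad Selection of the watched modes}
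\begin{gather*}
\text{minimize }\varrho^2\quad\text{subject to}\quad E\tr S<\varrho^2,\\
\begin{bmatrix}A^\top P+PA-N_2C_y-C_y^\top N_2^\top+C_z^\top C_z&N\\N^\top&-\varrho^2I\end{bmatrix}\prec0,\\
\begin{bmatrix}S&(PB-N_1)^\top\\PB-N_1&P\end{bmatrix}\succ0 .
\end{gather*}
For finite $E$, the infimum $\varrho_*$ satisfies $R(E)/(4n)\le\varrho_*\le2\sqrt nR(E)$. The first inequality follows from \eqref{eq:split} and Lemma~\ref{lem:bd}, and the second from Lemmas~\ref{lem:dual} and~\ref{lem:obs}.

\begin{remark}
Taking $V=2$, the periodic filter is within a factor $O(n^{10})$ of every causal filter of the same distortion whose output stays in the command ellipsoid. This factor is independent of $\gamma$ and of all gains, damping ratios and time scales. The exponents have not been optimized, and the periodic filter uses a larger swing than its competitors.
\end{remark}

\begin{remark}
The guarantee is that abnormal behavior precedes damage. The filter does not confine an attacker who accepts being detected. A legitimate command that produces large reports also drives the plant out of $X_n$.
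\end{remark}

\subsection{Time-Invariant Filters}
No counterpart of the energy budget exists in the LTI class.

\begin{theorem}\label{th:lti}
For any plant \eqref{eq:plant} and $0<\gamma<1$, every LTI filter with distortion at most $\gamma$ satisfies
\[
\rho(F)\ge\frac{1-\gamma}{6n}\,\rho(I).
\]
\end{theorem}

\begin{proof}
Fix a real unit vector $e$, and take $\alpha,\beta$ from Lemma~\ref{lem:dual}(i). Since $\|F^{-1}\|_\infty\le1/(1-\gamma)$, the row $Q=[\alpha F^{-1}\;\;\beta]$ satisfies $QM=e^\top Z$ and $\|Q\|_\infty\le\rho(F)/(1-\gamma)$. Apply Lemma~\ref{lem:obs} with $C=e^\top C_z$, any $r>\rho(F)/(1-\gamma)$ and any $\eta>0$. For a stealthy attack on the unfiltered plant, \eqref{eq:split} and Lemma~\ref{lem:bd} give
\[
|e^\top z(T)|\le4\sqrt2\,nr+2\eta\|v\|_2 .
\]
Let $\eta\to0$ and $r\to\rho(F)/(1-\gamma)$.
\end{proof}

So the identity is always within $6n/(1-\gamma)$ of the best LTI filter. We now show that no efficient method improves this exponent of $n$, unless $\mathrm P=\mathrm{NP}$.

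\begin{theorem}\label{th:hard}
Fix a rational $\gamma\in(0,1)$ and $\delta\in(0,1)$. Given a plant \eqref{eq:plant} with rational data encoded in binary, and a threshold $\rho_0$, it is NP-hard to distinguish between the following cases:

(i) some LTI filter of order at most $n$ and distortion at most $\gamma$ has $\rho(F)\le\rho_0$;

(ii) every LTI filter with distortion at most $\gamma$, of any order, has $\rho(F)>n^{1-\delta}\rho_0$.

\noindent This holds with $A$ diagonal and $z$ scalar; the number of actuators is not fixed. Moreover, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns rational matrices of an LTI filter of distortion at most $\gamma$ that is within $n^{1-\delta}$ of the best such filter of order at most $n$.
\end{theorem}

The proof places one constraint of a hard problem at each of many separated time scales. The multipliers of Lemma~\ref{lem:dual} have bounded variation across scales, so a good filter must satisfy all the constraints with nearly the same vector. Widely separated poles also underlie the extremal examples in \cite{BD}.

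\begin{proof}
We reduce from positive one-in-three satisfiability, which is NP-complete \cite{GJ}. With an extra variable $\xi_0$, it asks for a row $\xi\in\{\pm1\}^k$ such that $\xi_0+\xi_{l_1}+\xi_{l_2}+\xi_{l_3}=0$ for each clause $\{l_1,l_2,l_3\}$. Let $f_1,\dots,f_q$ be the following affine functions of $\xi\in\mathbb R^k$: the constant $1$, the $k$ coordinates, and the clause sums.

Put $\chi=\gamma/\sqrt{1-\gamma^2}$ and $\epsilon=1/(100k)$. Choose a rational $\vartheta$ of polynomial length with
\[
1-2\epsilon\le\vartheta/(\chi\sqrt k)\le1-\epsilon .
\]
In this proof, implicit constants may depend on $\gamma$.

\emph{Step 1: the plant.} Let $D\ge1200k$ be an integer, to be fixed later, and let $K=2qD$. Let $g_1,\dots,g_K$ consist of $D$ \emph{rounds}, each a copy of the list $\vartheta f_1,-\vartheta f_1,\dots,\vartheta f_q,-\vartheta f_q$. Put $m=k+1$, and define $Z_j\in\mathbb R^{1\times m}$ and $Y_j\in\mathbb R^{k\times m}$ by
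\[
Z_j-\xi Y_j=h_j(\xi):=[\xi\;\;g_j(\xi)].
\]
With $\pi_0=0$ and $\pi_j(s)=D^{2j}/(s+D^{2j})$, set
\[
Z=\sum_{j=1}^K(\pi_j-\pi_{j-1})Z_j,\qquad Y=\sum_{j=1}^K(\pi_j-\pi_{j-1})Y_j .
\]
The states $\pi_jv$ give a diagonal realization of order $n=mK$. Its encoding length is polynomial in $k,q,D$.

\emph{Step 2: satisfiable instances.} Let $\xi$ be a solution. Then $|g_j|\le\vartheta$, where $g_j$ now stands for $g_j(\xi)$. We have $Z-\xi Y=\pi_K[\xi\;\;g(s)]$, with
\[
g=g_K+\sum_{j<K}(g_j-g_{j+1})\big(\pi_j+D^{2j-2K}(1-\pi_j)\big).
\]
Given $\omega$, choose $j$ with $D^{2j-1}\le|\omega|<D^{2j+1}$. Take $j=1$ or $j=K-1$ if $|\omega|$ lies below or above the range covered by $1\le j<K$. Replace $\pi_l(\ii\omega)$ by $0$ for $l<j$ and by $1$ for $l>j$, and drop the terms in $D^{2l-2K}$. This changes $g(\ii\omega)$ by at most $12\vartheta/D$. What remains is
\[
\frac{g_jD^{2j}+\ii\omega g_{j+1}}{D^{2j}+\ii\omega},
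\]
which has modulus at most $\vartheta$. Hence $\|g\|_\infty\le\vartheta(1+\epsilon)\le\chi\sqrt k$.

Put $a=[\xi\;\;0]$, $c=1/(1-\gamma^2)$ and
\[
G(s)=cI+\tfrac1k\,a^\top\big([\xi\;\;g(s)]-ca\big).
\]
Then $aG=[\xi\;\;g]$ and $\|G-cI\|_\infty^2\le(c-1)^2+\chi^2=c^2\gamma^2$. So $F=G^{-1}$ is stable and proper, of order at most $K\le n$. Expanding squares shows that $|Gw-cw|\le c\gamma|w|$ is equivalent to $|w-Gw|\le\gamma|Gw|$. Thus $\|F-I\|_\infty\le\gamma$. Since $u=Gv$, we get $z=\xi y+\pi_Kau$. Therefore $\rho(F)\le2\sqrt k\le\rho_0:=2k$.

\emph{Step 3: a linear program.} Let $F$ be any LTI filter of distortion at most $\gamma$, and let $s_j=D^{2j-1}$. For rows $\xi^1,\dots,\xi^K\in\mathbb R^k$, put
\[
a^j=\big(Z(s_j)-\xi^jY(s_j)\big)F(s_j).
\]
With $|\cdot|_1$ the sum of absolute values, let $\Lambda(F)$ be the minimum over these rows of
\[
\max_j|\xi^j|_1+\sum_{j<K}\big(|\xi^{j+1}-\xi^j|_1+|a^{j+1}-a^j|_1\big).
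\]
Lemma~\ref{lem:dual}(i) provides the choice $\xi^j=\beta(s_j)$, $a^j=\alpha(s_j)$. Since $\sum_j|e^{-s_{j+1}t}-e^{-s_jt}|\le1$ for all $t\ge0$,
\begin{equation}\label{eq:LP}
\Lambda(F)\le2\sqrt m\,\rho(F).
\end{equation}

\emph{Step 4: unsatisfiable instances.} We claim that in this case
\begin{equation}\label{eq:no}
1+\Lambda(F)\gtrsim D/k .
\end{equation}
Take a minimizer. In some round, its variation is at most $\Lambda(F)/D$. Let $\xi,a$ be its values at the start of that round.

We have $\sum_l|\pi_l(s_j)-\mathbf 1_{l\ge j}|\le4/D$ and $|Z_j|+\|Y_j\|\lesssim\sqrt k$. Also $\|F(s_j)-I\|\le\gamma$, by the maximum principle. Hence, for all $j$ in the round,
\[
|a-h_j(\xi)|\le\gamma|h_j(\xi)|+\eta,\qquad\eta\lesssim\frac{\sqrt k\,(1+\Lambda(F))}D .
\]
Apply the triangle inequality to the two rows $[\xi\;\;{\pm\vartheta f_i(\xi)}]$. With $t=\vartheta|f_i(\xi)|$, it gives $t-\gamma\sqrt{|\xi|^2+t^2}\le\eta$. The left side vanishes at $t=\chi|\xi|$ and has slope at least $1-\gamma$. So
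\[
\vartheta|f_i(\xi)|\le\chi|\xi|+\eta/(1-\gamma)\qquad(1\le i\le q).
\]

Suppose that $\eta\le(1-\gamma)\epsilon\vartheta$, and let $p=|\xi|/\sqrt k$. Then $|f_i(\xi)|\le p/(1-2\epsilon)+\epsilon$. The constant function gives $p\ge1/2$, so $|f_i(\xi)|\le(1+5\epsilon)p$ for all $i$. In particular $\xi_l^2\le(1+11\epsilon)p^2$ for every $l$. These squares sum to $kp^2$, so each is at least $0.89p^2$.

Every $\xi_l/p$ is therefore within $0.06$ of its sign. Each clause sum of these signs is an even integer of modulus at most $1.05+0.24$, and so is zero. This contradicts unsatisfiability. Thus $\eta>(1-\gamma)\epsilon\vartheta\gtrsim1/\sqrt k$, which proves \eqref{eq:no}.

\emph{Step 5: the gap.} We have $n\le4kqD$. Take $D=(c_\gamma kq)^{\lceil4/\delta\rceil}$, with $c_\gamma$ a large enough integer. On unsatisfiable instances, \eqref{eq:no} then gives
\begin{equation}\label{eq:gap}
\Lambda(F)>2\sqrt m\,n^{1-\delta}\rho_0
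\end{equation}
for every $F$ as in Step 3. By \eqref{eq:LP}, case (ii) holds. Satisfiable instances give case (i) by Step 2.

Finally, suppose that an algorithm returns $F$ as in the last assertion. On satisfiable instances, \eqref{eq:LP} shows that \eqref{eq:gap} fails. Computing $\Lambda(F)$ is a linear program with rational data, so testing \eqref{eq:gap} decides the instance in polynomial time.
\end{proof}

\section{Example}\label{sec:ex}

\subsection{Description of the System}
One actuator drives a fast monitored variable $y$ and a slow wear variable $z$:
\[
\dot y=-y+v,\qquad\dot z=-\nu z+\nu v,\qquad0<\nu<1 .
\]

\subsection{Attack Analysis}
Without a filter every command is stealthy, and $\rho(I)=1$. For an LTI filter of distortion at most $\gamma<1$, let $s\to0$ in Lemma~\ref{lem:dual}(i). This gives $1=\alpha(0)/F(0)+\beta(0)$, and hence $\rho(F)\ge1-\gamma$. The static gain $1-\gamma$ attains this value. So the best LTI radius is exactly $1-\gamma$, however slow the wear is.

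\subsection{Attack Prevention}
Let $h=\min(1,\sqrt{\nu E})$. The peak bound and the Cauchy--Schwarz inequality give $R(E)\le h$. The constant input $h$ on $[0,1/\nu]$ gives $R(E)\ge(1-e^{-1})h$. For $V=2$, the bandwidth is the constant $W=2\sqrt{4095}$. For $\gamma\le1/4$, Theorem~\ref{th:main} therefore provides a periodic filter with swing $\lesssim1$ and
\[
\rho(F)\lesssim\min\big(1,\sqrt\nu/\gamma\big).
\]
No causal filter with $|v|\le1$ and the same distortion does better, apart from an absolute constant. For fixed $\gamma$, the ratio of the best LTI radius to the best periodic radius tends to infinity as $\nu\to0$.

\section{Conclusion}
For centered ellipsoidal constraints and distortion at most $1/4$, the protection that filters of bounded swing offer against stealthy attacks is described by an energy-limited reachability problem, up to polynomial losses in radius and swing. A linear periodic filter achieves it. The LTI class can fall short by an unbounded factor, and optimizing over it is NP-hard within almost the factor achieved by doing nothing.

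Several questions remain open: the best powers of $n$ in Theorem~\ref{th:main}, the extension to off-center sets and partial filtering, and the complexity of LTI synthesis with a fixed number of actuators.

\end{document}
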